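\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Age of Poisson Gossip With Controlled Drones:\\ Feedback Gains at Most a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a gossip network with arbitrary Poisson link rates whose nodes obtain the updates of a source from mobile drones. We ask how much the version age can be reduced by steering the drones with feedback from the nodes, and prove that the gain is at most a factor of two. Provided that the drones take packets only from the source and know whom they have served, any controller that sees the full network state can be run on a private simulation of the gossip instead. This preserves all constraints on flights and transmissions, and at most doubles the average version age of every node over every time horizon. An example with an energy budget shows that two is the best constant. We then consider a single drone that receives and disseminates updates as Poisson processes. Here, a trajectory drawn before take-off matches any controller at every node, up to a universal factor and an additive constant. For slotted flight on an undirected map, with at most one source update per slot on average, a randomized algorithm finds a periodic route with network average version age $O(\log^3 m)(X^*+1)$. In this bound, $X^*$ is the optimum under full feedback, and $m$ bounds the numbers of nodes and cells and the reciprocals of the nonzero gossip and dissemination rates. The running time is polynomial in $m$ and the input length. Under a standard complexity assumption, the factor cannot be reduced to $\log^{1-\epsilon}m$.
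\end{abstract}

\section{Introduction}

Drones can bring time-sensitive updates to devices that have no link to a base station, such as sensors in remote terrain or radios in a disaster area. A drone reaches only a few devices at a time, so the rest depend on their neighbors to pass the updates on by gossip. The best place to send the drone then seems to depend on where the gossip has already gone. However, learning this requires the kind of infrastructure whose absence made the drone necessary.

Freshness in such systems is measured by the age of information \cite{kaul} or by the version age, which counts the source updates that a node is missing. The version age of gossip has been studied through recursions over sets of nodes \cite{yates,cluster} and through first passage percolation \cite{fpp}; see \cite{survey} for a survey. Srivastava and Ulukus \cite{source} added a drone that moves among cells of gossiping nodes. For fully-connected cells and fully-connected Markovian mobility, they found that the version age is limited by the slower of the drone's movement and its dissemination. Their drone moves independently of the network, and they contrast this with the literature on path planning.

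In that literature, trajectories are often chosen from the current ages by reinforcement learning \cite{wu,gao}. Tripathi, Talak and Modiano \cite{tripathi} give approximation guarantees on a mobility graph without gossip. For general weights, their factor is of the order of a mixing time, which can be polynomial in the network size. For a static transmitter with gossiping receivers, Hasan and Arafa \cite{hasan1,hasan2} derive structural properties of optimal age-aware policies. These works leave two questions unanswered for a general gossip network. How much does a drone lose by not seeing the network? And can a nearly optimal trajectory be computed, although the control problem has exponentially many states?

In this work, we answer both questions. In Section~\ref{sec:general}, we show that feedback from the nodes reduces the average version age of any node by at most a factor of two. This holds for all Poisson gossip rates, any number of drones, and any constraints on flights and transmissions, as long as the drones take packets only from the source and know whom they have served. The constant is exact over this class of systems. In Section~\ref{sec:preplanned}, we turn to a single drone with Poisson reception and dissemination, as in \cite{source}. We show that mobility that is independent of all other processes is optimal up to a universal factor and an additive constant. In Section~\ref{sec:route}, we assume slotted flight on an undirected map, polynomially bounded reciprocal rates, and a drone that can move at least as often as the source updates. We compute a periodic route whose version age is within a polylogarithmic factor of one plus the full-feedback optimum. We also show that a nearly logarithmic factor is unavoidable under a standard complexity assumption.

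The closest earlier results concern adaptivity gaps in stochastic probing. Running an adaptive policy on simulated outcomes is an idea of Gupta, Nagarajan and Singla \cite{gns}. Bradac, Singla and Zuzic \cite{bsz} compared such a run with the union of the simulated and real outcomes, and obtained a factor of two for maximizing a monotone submodular function of independent probes. We use both ideas. Their theorem does not cover our problem, since packets given to different nodes spread over common links, and since a constant fraction of the coverage gives no bound on the mean delay. For independent cascades with full feedback, which also have common links, the existence of a constant gap is posed as an open question in \cite{azevedo}; we do not address that model. Our new ingredient is a potential function based on the expected remaining gossip time. Our algorithm calls the orienteering routine of \cite{gnr}, and borrows reverse sampling from \cite{borgs} and geometrically growing tours from \cite{blum}. Its new part is a system of cell prices that lets one route serve all time scales at once.

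\section{System Model and the Version Age Metric}\label{sec:model}

A source creates new versions at the points $t_1<t_2<\cdots$ of a rate $\lambda_e$ Poisson process $N_0(t)$. There are $n$ nodes. Node $i$ pushes its version to node $j$ at the points of a rate $\lambda_{ij}\geq0$ Poisson process, and $j$ keeps the newer version. These processes are independent, and their rates are arbitrary. All nodes and drones start with version $0$. If node $v$ holds version $N_v(t)$, its version age is $X_v(t)=N_0(t)-N_v(t)$. We write
\begin{align}
 \bar X_v^T=\frac1T\int_0^T\E[X_v(t)]\,dt,\qquad
 \bar X_v=\limsup_{T\to\infty}\bar X_v^T,
\end{align}
and $\bar X=\limsup_{T\to\infty}\frac1n\sum_v\bar X_v^T$ for the network average.

One or more drones obtain versions from the source, and never from the nodes. A \emph{transmission} hands a version held by a drone to a set of nodes, and the controller knows this set. Let $\omega$ denote the gossip processes. Let $\xi$ denote all other randomness, such as source updates, travel times, transmission opportunities and private coin tosses. We take $\xi$ independent of $\omega$.

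A \emph{policy} determines the flights and transmissions as a causal function of $(\xi,\omega)$, with finitely many transmissions in bounded time. In particular, it may see the version of every node at all times. A transmission that coincides with a push is applied after the push. A policy is \emph{blind} if it does not depend on $\omega$, so that it needs no feedback from the nodes. A \emph{constraint} is any condition on the joint law of the source updates, the deliveries to the drones, the flights and the transmissions. Examples are speed limits, no-fly zones, recharging stops, and average energy budgets.

Sections~\ref{sec:preplanned} and~\ref{sec:route} use a special case that we call the \emph{cellular model}. There is one drone and there are $f$ cells. The drone receives the current version at the points of a rate $\lambda_s$ Poisson process. While in cell $x$, it transmits to node $i$ at the points of a rate $\nu(x,i)\geq0$ Poisson process. All these processes are independent, and the policy chooses only the piecewise constant trajectory $x(t)$. A trajectory is \emph{preplanned} if it is independent of all the Poisson processes above. The network of \cite{source} has $\nu(x,i)=\lambda_df/n$ for the nodes $i$ of cell $x$, fully-connected gossip inside each cell, and a preplanned Markovian trajectory.

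\section{General Drone Control}\label{sec:general}

Given a policy, we define its \emph{shadow} as follows. The controller keeps a simulated copy of the network, whose gossip it generates with private coins. It applies every transmission to this copy, and runs the given policy as if the copy were the real network. The shadow is blind. It meets every constraint that the given policy meets, because the simulated gossip has the same law as the real gossip and is also independent of $\xi$.

The simulated and real networks can be in very different states. We measure the difference by its effect on the time needed to reach a fixed node $v$. Run the gossip alone, and let $\tau(S)$ be the time at which a packet initially held by the set $S$ reaches $v$, with $\tau(\emptyset)=\infty$. When all sets use the same pushes,
\begin{align}\label{eq:min}
 \tau(S\cup S')=\min(\tau(S),\tau(S')).
\end{align}
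The set of holders is a Markov chain with generator
\begin{align}
 \mathcal L F(S)=\sum_{i\in S}\sum_{j\notin S}\lambda_{ij}\big(F(S\cup\{j\})-F(S)\big).
\end{align}
For a horizon $T$ and $t\leq T$, define
\begin{align}
 \phi(t,S)&=\E[\min(\tau(S),T-t)],\\
 \Delta(t,I,J)&=\phi(t,J)-\phi(t,I\cup J).
\end{align}
Thus, $\Delta$ is the expected time saved by giving the packet to $I$ in addition to $J$.

\begin{lemma}\label{lem:potential}
The function $\phi$ is nonincreasing in $t$ and in $S$, and
\begin{align}\label{eq:backward}
 \partial_t\phi(t,S)+\mathcal L\phi(t,S)=-\ind\{v\notin S\}.
\end{align}
Further, $\Delta(t,I\cup R,J\cup R)\leq\Delta(t,I,J)$ for all sets $I,J,R$.
\end{lemma}

\begin{Proof}
Monotonicity is immediate. Let $F(r,S)=\Prb[\tau(S)>r]$, so that $\phi(t,S)=\int_0^{T-t}F(r,S)\,dr$. The backward equation gives $\partial_rF=\mathcal LF$, with $F(0,S)=\ind\{v\notin S\}$. Hence $\mathcal L\phi=F(T-t,S)-\ind\{v\notin S\}$, while $\partial_t\phi=-F(T-t,S)$. This proves \eqref{eq:backward}. By \eqref{eq:min},
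\begin{align}
 &\Delta(t,I\cup R,J\cup R)\nonumber\\
 &\quad=\E\big[\big(\min(\tau(J),\tau(R),T-t)-\tau(I)\big)^+\big].
\end{align}
The right side is largest when $R=\emptyset$.
\end{Proof}

\begin{theorem}\label{thm:two}
In the general model of Section~\ref{sec:model}, for every policy, every node $v$ and every $T>0$,
\begin{align}
 \bar X_v^T(\text{shadow})\leq2\,\bar X_v^T(\text{policy}).
\end{align}
\end{theorem}

\begin{Proof}
Run the shadow. The simulated network has the law of a network controlled by the given policy. The real network receives the same transmissions but has independent gossip processes. Condition on all randomness other than these two families of gossip processes. The update times are then fixed.

Fix a version $k$ with $t_k\leq T$. Let $I(t)$ and $J(t)$ be the sets of nodes holding version $k$ or later in the simulated and real networks, respectively. Put $U(t)=I(t)\cup J(t)$ and $D(t)=\Delta(t,I(t),J(t))$. Almost surely $I(t_k)=J(t_k)$, so $D(t_k)=0$. Also $D(T)=0$. A transmission adds the same set, possibly empty, to $I$ and $J$. By Lemma~\ref{lem:potential}, it cannot increase $D$, however it was chosen.

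It remains to find the drift of $D$ due to time and gossip. The set $J$ evolves with generator $\mathcal L$, so $\phi(t,J)$ has drift $-\ind\{v\notin J\}$. A node $j\notin U$ joins $U$ at rate
\begin{align}\label{eq:double}
 \sum_{i\in I}\lambda_{ij}+\sum_{i\in J}\lambda_{ij}\leq2\sum_{i\in U}\lambda_{ij},
\end{align}
and this does not increase $\phi(t,U)$. Therefore, the drift of $\phi(t,U)$ is at least
\begin{align}
 \partial_t\phi+2\mathcal L\phi=-2\cdot\ind\{v\notin U\}-\partial_t\phi\geq-2\cdot\ind\{v\notin I\}.
\end{align}
The policy is causal and $D$ is bounded, so the compensated sum of its gossip jumps has mean zero. Dropping the nonpositive transmission jumps, we obtain
\begin{align}
 0&=\E[D(T)-D(t_k)]\nonumber\\
 &\leq\E\int_{t_k}^T\big(2\cdot\ind\{v\notin I(t)\}-\ind\{v\notin J(t)\}\big)\,dt.
\end{align}
In each network, $X_v(t)$ is the number of $k$ with $t_k\leq t$ and $N_v(t)<k$. Summing over $k$ and removing the conditioning proves the theorem.
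\end{Proof}

Next, we show that no other choice of blind policy gives a smaller constant.

\begin{theorem}\label{thm:tight}
For every $c<2$, there is a system with two nodes and one drone, subject to a flight time and an average energy budget, in which every feasible blind policy has $\bar X$ more than $c$ times that of some feasible policy.
\end{theorem}

\begin{Proof}
Nodes $1$ and $2$ are one unit of flight time apart. The only gossip link has $\lambda_{12}=\epsilon$. The drone has access to the source exactly when it is at node $1$, where it starts. It may transmit at any time to the node it is at. Its long-run expected number of transmissions to node $2$ per unit time must be at most $\lambda_ee^{-\epsilon}$. Let $\psi(s)=(1-e^{-\epsilon s})/\epsilon$, the mean of the minimum of $s$ and a rate $\epsilon$ exponential variable.

Consider the following policy. The drone waits until node $1$ lacks a version, updates node $1$, and flies to node $2$. It transmits there only if no push occurred during the flight, and then returns. Each trip uses a transmission to node $2$ with probability $e^{-\epsilon}$, and there are no more trips than versions, so the budget is met. A version created while the drone waits has delay $0$ at node $1$ and mean delay $\psi(1)$ at node $2$. The drone is away for an expected fraction at most $2\lambda_e$ of the time, and a version created then has delays at most $2$ and $3$. The integral of the version age is the sum of the delays, truncated at the horizon. Hence,
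\begin{align}\label{eq:informed}
 2\bar X\leq\lambda_e\big(\psi(1)+10\lambda_e\big).
\end{align}

Now take a feasible blind policy and $K\geq1$. Let $\sigma_k$ be the time from $t_k$ until the drone transmits version $k$ or later to node $2$. Then $\sigma_k\geq1$, and $\sigma_k$ is independent of the gossip. Given $\xi$, a version with $t_k\leq T-K$ thus contributes at least $\psi(\min(\sigma_k,K))$ in expectation to $\int_0^TX_2(t)\,dt$. If $\sigma_k\leq K$, then either $t_{k+1}\leq t_k+K$, or node $2$ receives a transmission in $[t_k,t_{k+1})$. Versions of these two kinds occur at long-run rates at most $\lambda_e^2K$ and $\lambda_ee^{-\epsilon}$. Therefore,
\begin{align}\label{eq:blind}
 \frac{2\bar X}{\lambda_e}\geq\psi(1)+(1-e^{-\epsilon}-\lambda_eK)\big(\psi(K)-\psi(1)\big).
\end{align}
With $K=\lambda_e^{-1/2}$ and $\lambda_e\to0$, the right side tends to $(1+e^{-\epsilon})\psi(1)$. Comparing with \eqref{eq:informed} and taking $\epsilon$ small completes the proof.
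\end{Proof}

\section{Preplanned Drone Mobility}\label{sec:preplanned}

From here on, we work in the cellular model. A blind drone can still react to source updates and to its own transmissions. For example, it can stay in a cell until a particular node has been served. In this section, we remove these reactions as well.

We first express the version age in units of time. A transmission to node $i$ \emph{has reached} $v$ if $i=v$, or if a later time-ordered chain of pushes has led from $i$ to $v$. Let $A_v(t)$ be the time since the latest transmission that has reached $v$ by time $t$ was made, with $A_v(t)=t$ if there is none.

\begin{lemma}\label{lem:time}
Every policy satisfies $\bar X_v\geq\lambda_e/\lambda_s$, $\bar X\geq\lambda_e/\lambda_s$, and
\begin{align}\label{eq:AX}
 \lambda_e\E[A_v(t)]\leq2\E[X_v(t)]+8.
\end{align}
Every preplanned trajectory satisfies
\begin{align}\label{eq:XA}
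 0\leq\E[X_v(t)]-\lambda_e\E[A_v(t)]\leq\lambda_e/\lambda_s.
\end{align}
\end{lemma}

\begin{Proof}
The version age $X_d(t)$ of the drone has mean $(1-e^{-\lambda_st})\lambda_e/\lambda_s$, and $X_v(t)\geq X_d(t)$. This gives the first two bounds. Writing $A=A_v(t)$, we have
\begin{align}\label{eq:decomp}
 X_v(t)=N_0(t)-N_0(t-A)+X_d(t-A).
\end{align}
For a preplanned trajectory, $A$ is independent of $(N_0,X_d)$, which gives \eqref{eq:XA}. For any policy, \eqref{eq:decomp} and the Chernoff bound for a Poisson variable give
\begin{align}
 \Prb[A\geq a]\leq\Prb[X_v(t)\geq\lambda_ea/2]+e^{-\lambda_ea/8}.
\end{align}
Integrating over $a$ gives \eqref{eq:AX}.
\end{Proof}

Let $S_v(\ell)$ be the random set of nodes, including $v$, from which a chain of pushes leads to $v$ within a given interval of length $\ell$. For a piece $W$ of a trajectory, define
\begin{align}
 \nu(W,S)&=\int_W\sum_{i\in S}\nu(x(t),i)\,dt,\\
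 u^v_\ell(W)&=\E\big[e^{-\nu(W,S_v(\ell))}\big],
\end{align}
where the expectation is over $S_v(\ell)$ only. This is the probability that flying $W$, followed by $\ell$ units of gossip, fails to reach $v$, if the gossip during $W$ is ignored. It depends only on the time that $W$ spends in each cell. It is nonincreasing in these times and in $\ell$. For integers $T$ and $\ell$, let
\begin{align}
 q_v(\ell)&=\frac1T\sum_{s=0}^{T-\ell}\E\big[u_\ell^v(x[s,s+\ell))\big],\\
 Q_v^T&=\sum_{j\geq0}4^jq_v(4^j).
\end{align}
The last sum is finite, since $q_v(\ell)=0$ for $\ell>T$. The quantity $Q_v^T$ depends on the policy only through the law of its trajectory. The next lemma shows that it nevertheless bounds the version age from below.

\begin{lemma}\label{lem:Q}
Every policy satisfies
\begin{align}
 Q_v^T\leq34+\frac{128\bar X_v^T+256}{\lambda_e}.
\end{align}
\end{lemma}

\begin{Proof}
We work with the shadow, which has the same $Q_v^T$. Let $A_v$ refer to its real network, and put $p(\ell)=\frac1T\sum_{s=\ell}^T\Prb[A_v(s)\geq\ell]$.

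Fix a set $S$ and split $(s,s+4\ell]$ into four blocks of length $\ell$. Let $\Lambda_1$ and $\Lambda_2$ be the values of $\nu(\cdot,S)$ on the first block and on the other three, respectively. Let $K$ count the transmissions to $S$ in those three blocks. Since $\Lambda_2$ is the compensator of $K$, the exponential martingale gives $\E[2^Ke^{-\Lambda_2}\mid\mathcal F]\leq1$, where $\mathcal F$ is the history up to time $s+\ell$. Thus,
\begin{align}
 \E[e^{-\Lambda_1-\Lambda_2}]
 &\leq\Prb[K<3]+\tfrac18\E[e^{-\Lambda_1}2^Ke^{-\Lambda_2}]\nonumber\\
 &\leq\Prb[K<3]+\tfrac18\E[e^{-\Lambda_1}].\label{eq:blocks}
\end{align}
If $K<3$, one of the three blocks has no transmission to $S$.

We now average over $S$ with the law of $S_v(\ell)$. The transmissions of the shadow are independent of the real gossip. Hence, in computing the probability that a given block has no transmission to $S$, we may take $S$ to be the set defined by the real gossip in that block. The event then implies $A_v\geq\ell$ at the end of the block. Summing \eqref{eq:blocks} over $0\leq s\leq T-4\ell$ and using $u^v_{4\ell}\leq u^v_\ell$, we get
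\begin{align}
 q_v(4\ell)\leq3p(\ell)+\tfrac18q_v(\ell).
\end{align}
Since $q_v(1)\leq1$, it follows that
\begin{align}
 Q_v^T\leq1+12\sum_{j\geq0}4^jp(4^j)+\tfrac12Q_v^T.
\end{align}
For $a\geq0$, we have $\sum_j4^j\ind\{a\geq4^j\}\leq\frac43a$. Also, $A_v(s)\leq A_v(t)+1$ for $t\in[s-1,s]$. Therefore,
\begin{align}
 Q_v^T\leq34+\frac{32}T\int_0^T\E[A_v(t)]\,dt.
\end{align}
Applying \eqref{eq:AX} and then Theorem~\ref{thm:two} proves the lemma.
\end{Proof}

\begin{theorem}\label{thm:preplanned}
There is a universal constant $C$ with the following property. Given any policy in the cellular model, let a preplanned trajectory have the same law as the trajectory of that policy. Then, for every node $v$,
\begin{align}
 \bar X_v(\text{preplanned})\leq C\big(\bar X_v(\text{policy})+1\big).
\end{align}
\end{theorem}

\begin{Proof}
Choose the time unit so that $\lambda_e=1$, and let $A_v$ refer to the preplanned trajectory. Let $s\geq0$ and $\ell\geq1$ be integers, and let $t\in[s+2\ell,s+2\ell+1)$. Using only the transmissions in $[s,s+\ell)$ and the gossip in $(t-\ell,t]$, we find
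\begin{align}
 \Prb[A_v(t)>2\ell+1]\leq\E\big[u_\ell^v(x[s,s+\ell))\big].
\end{align}
For $t<2\ell$, the left side is zero. Its average over $[0,T]$ is therefore at most $q_v(\ell)$. Every $a\geq0$ satisfies $a\leq3+6\sum_j4^j\ind\{a>2\cdot4^j+1\}$. Hence, the average of $\E[A_v(t)]$ over $[0,T]$ is at most $3+6Q_v^T$. The result follows from Lemmas~\ref{lem:time} and~\ref{lem:Q}.
\end{Proof}

\section{Computing a Periodic Route}\label{sec:route}

We now construct a good trajectory without knowing a good policy. Time is divided into slots of length $1/\lambda_m$, which we take as the time unit. The cells are the vertices of a connected undirected graph. The drone spends each slot in one cell, and then stays or moves to an adjacent cell. Let $X^*$ be the infimum of $\bar X$ over all such policies, with full feedback.

We make three assumptions. First, $\lambda_e\leq\lambda_m=1$. Second, every node can be reached by some transmission, directly or through gossip. Third, we are given $m\geq\max(n,f,2)$ such that every nonzero $\lambda_{ij}$ and $\nu(x,i)$ is at least $1/m$. All rates are rational. Polynomial time will mean polynomial in $m$ and the input length.

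\begin{theorem}\label{thm:route}
Under these assumptions, a randomized polynomial-time algorithm outputs a deterministic periodic route that, with probability at least $1-1/m$, satisfies
\begin{align}
 \bar X=O(\log^3m)\,(X^*+1).
\end{align}
\end{theorem}

The difficulty is that a long flight to remote nodes leaves the other nodes stale. It has to be interrupted by shorter loops, and these need interruptions of their own. We therefore give each cell $x$ a price $G_j(x)$, which accounts for the age incurred on time scales below $4^j$ while the drone is at $x$. Loops on the scale $4^j$ pay these prices. We compute the prices from short scales to long ones, and assemble the route in the opposite order.

A \emph{walk} $W$ is a feasible sequence of slots, and $|W|$ is their number. A \emph{loop at $x$} is a walk whose first and last slots are in cell $x$. For a function $G$ on cells, $G(W)$ is its sum over the slots of $W$. We write $u_\ell=\frac1n\sum_vu_\ell^v$. We may assume that $m$ exceeds a large universal constant. Set
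\begin{align}
 L=\lceil2\log_2m\rceil,\quad\delta=16^{-L},\quad M=2\beta(L+1),
\end{align}
where the integer $\beta=O(\log^2m)$ is fixed in the proof of Lemma~\ref{lem:loop}.

We can sample $S_v(\ell)$ by running the gossip backward from $v$ for at most $n$ jumps. Thus, for any given $W$, polynomially many samples yield an estimate $\hat u_\ell(W)\in[u_\ell(W),u_\ell(W)+\delta]$. The algorithm has polynomially many sampling steps. We choose the sample sizes so that all steps succeed with probability at least $1-1/m$, and assume below that they do.

We use the following result on group Steiner orienteering \cite[Sec.~3]{gnr}. The input is a metric on $h$ points, a root, a length bound $B$, and a list of groups of points. A polynomial-time algorithm returns a closed tour through the root of length $O(B\log^2h)$. This tour meets at least a quarter as many groups as any closed tour through the root of length at most $B$.

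\begin{lemma}\label{lem:loop}
Given $j\leq L$, prices $G\geq1$ and a cell $x$, we can compute in polynomial time a loop $W$ at $x$ with $|W|\leq2\beta4^j$ and the following property. For all walks $Y_0,\ldots,Y_j$ that start at $x$ and have $|Y_i|=4^i$,
\begin{align}
 &4^ju_{4^j}(W)+\frac{G(W)}{M4^j}\nonumber\\
 &\quad\leq\frac4{2^j}+\sum_{i=0}^j\Big(2^{i-j}4^iu_{4^i}(Y_i)+\frac{\beta G(Y_i)}{M4^j}\Big).\label{eq:loop}
\end{align}
\end{lemma}

\begin{Proof}
Write $u=u_{4^j}$. We first describe one extension step. Let $W$ be a loop at $x$ or the empty walk, and let $\ell\leq4^j$. We construct a list of loops $Z$ at $x$ with $|Z|\leq\beta\ell$. For every walk $Y$ of $\ell$ slots that starts at $x$, some $Z$ in the list will satisfy
\begin{align}
 u(WZ)&\leq u(Y)+\tfrac18u(W)+\delta,\label{eq:ext1}\\
 G(Z)&\leq\beta G(Y).\label{eq:ext2}
\end{align}

Give each cell $\ell$ tokens, each of which represents one slot spent there. Sample a group of tokens as follows. Choose $v$ uniformly and sample $S=S_v(4^j)$. Include each token of each cell $y$ independently with probability $1-\exp(-\sum_{i\in S}\nu(y,i))$. Independently given $S$, call the group \emph{open} with probability $e^{-\nu(W,S)}$. For a set $R$ of tokens, let $H(R)$ be the probability that the group is open and misses $R$. This equals the value of $u$ on the slots of $W$ and $R$ together. By Hoeffding's inequality and a union bound over the $2^{f\ell}$ sets $R$, polynomially many sampled groups give an empirical frequency $\hat H$ with $|\hat H-H|\leq\delta/3$ everywhere.

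For each power of two $b\in[1,2\ell\max G]$, put $c(y)=1/\ell+G(y)/b$. Give each edge $yz$ of the map the length $c(y)+c(z)$. Attach each token of $y$ to $y$ by an edge of length $c(y)$. In the shortest-path metric, run the orienteering algorithm eight times with root $x$ and $B=12$, each time on the open groups not yet met. The tours combine into a closed path in this graph of length $O(\log^2m)$. Let $R$ be its set of tokens. Form $Z$ by taking one slot at $x$, and then one slot for each arrival at a cell, whether from another cell or from a token. Then $u(WZ)\leq H(R)$ and $c(Z)\leq c(x)+O(\log^2m)$.

Given $Y$, consider the value of $b$ with $G(Y)\leq b<2G(Y)$. Then $c(x)\leq c(Y)\leq2$, so $c(Z)=O(\log^2m)$. We choose $\beta$ to be at least twice this bound. This gives $|Z|\leq\ell c(Z)\leq\beta\ell$ and $G(Z)\leq bc(Z)\leq\beta G(Y)$. We discard any candidate with more than $\beta\ell$ slots.

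To prove \eqref{eq:ext1}, follow $Y$, visit a new token in each slot, and return to $x$. This tour has length at most $6c(Y)\leq12$. Let $R_Y$ be its set of tokens. Whenever the current value of $\hat H$ exceeds $\hat H(R_Y)$, the open groups not yet met that $R_Y$ meets have empirical frequency at least this excess. Each run therefore removes at least a quarter of the excess. Since $(3/4)^8<1/8$, we get $\hat H(R)\leq\hat H(R_Y)+\frac18\hat H(\emptyset)$. Finally, $H(R_Y)\leq u(Y)$ and $H(\emptyset)=u(W)$, which proves \eqref{eq:ext1}.

We now start with the empty walk $W^{(-1)}$ and extend it for $i=0,\ldots,j$, using $\ell=4^i$. At step $i$, we choose $W^{(i)}=W^{(i-1)}Z$ from the list to minimize the estimate of
\begin{align}
 \Psi_i=2^{i-j}4^iu(W^{(i)})+\frac{G(W^{(i)})}{M4^j}.
\end{align}
The coefficient of $u$ grows by a factor of $8$ at each step. Hence \eqref{eq:ext1}, \eqref{eq:ext2} and the estimation error give
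\begin{align}
 \Psi_i\leq\Psi_{i-1}+2^{i-j}4^i\big(u(Y_i)+2\delta\big)+\frac{\beta G(Y_i)}{M4^j}.
\end{align}
We have $\Psi_{-1}\leq2^{-j}$ and $u(Y_i)\leq u_{4^i}(Y_i)$. The terms with $\delta$ sum to at most $3\cdot4^j\delta\leq3\cdot2^{-j}$. Thus, $W=W^{(j)}$ satisfies \eqref{eq:loop}, and $|W|\leq\beta\sum_{i\leq j}4^i\leq2\beta4^j$.
\end{Proof}

Next, we define the prices. Let $G_0\equiv1$. For $j=0,\ldots,L$ and each cell $x$, let $W_j(x)$ be the loop given by Lemma~\ref{lem:loop} with prices $G_j$, and set
\begin{align}
 g_j(x)&=4^j\hat u_{4^j}(W_j(x))+\frac{G_j(W_j(x))}{M4^j},\label{eq:g}\\
 G_{j+1}(x)&=G_j(x)+g_j(x).
\end{align}
These prices have polynomial bit length. Let $r$ be a cell minimizing $G_{L+1}$, and let $G^*=G_{L+1}(r)\geq1$.

\begin{lemma}\label{lem:price}
We have $G^*=O((X^*+1)/\lambda_e)$. Further, $u^v_{4^L}(W_L(r))\leq\frac12$ for every node $v$.
\end{lemma}

\begin{Proof}
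Take any policy and an integer $T$. Write $\langle G\rangle=\frac1T\sum_{s=0}^{T-1}\E[G(x(s))]$. Let $q$ and $Q^T$ be the averages of $q_v$ and $Q_v^T$ over the nodes. For each $s\leq T-4^L$, apply \eqref{eq:loop} at the cell $x(s)$ with $Y_i=x[s,s+4^i)$. Each slot lies in at most $4^i$ of these windows. Averaging over $s$ gives, as $T\to\infty$,
\begin{align}
 \langle g_j\rangle\leq\frac5{2^j}+\sum_{i=0}^j2^{i-j}4^iq(4^i)+\frac{\langle G_j\rangle}{L+1}+o(1).
\end{align}
Since $(1+\frac1{L+1})^{L+1}\leq e$, iterating over $j$ yields
\begin{align}\label{eq:Gstar}
 G^*\leq\langle G_{L+1}\rangle\leq e\,(11+2Q^T)+o(1).
\end{align}
Lemma~\ref{lem:Q} and $\lambda_e\leq1$ now give the first claim.

For the second claim, apply \eqref{eq:Gstar} to a route that visits all cells with period at most $2m$. For each $v$, there is a node served at rate at least $1/m$ from some cell whose gossip time $\theta$ to $v$ has mean at most $m^2$. Hence,
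\begin{align}
 q_v(\ell)\leq\Prb[\theta>\ell]+e^{-\lfloor\ell/(2m)\rfloor/m}.
\end{align}
It follows that $Q^T=O(m^2)$, and so $G^*=O(m^2)$. By \eqref{eq:g}, $u^v_{4^L}(W_L(r))\leq nG^*/4^L=O(1/m)$.
\end{Proof}

We now assemble the route. Let $\Gamma_{L+1}$ consist of $P_0=M4^L$ slots in cell $r$. For $j=L,\ldots,0$, cut $\Gamma_{j+1}$ into consecutive segments with lengths in $[M4^j,2M4^j)$. In each segment, find a slot whose cell $y$ minimizes $g_j$, and insert $W_j(y)$ after that slot. Call the result $\Gamma_j$, and call the inserted loops the \emph{level-$j$ loops}. Each stage multiplies the length by at most $1+\frac1{L+1}$, so $P_0\leq|\Gamma_0|\leq eP_0$. The drone repeats $\Gamma_0$ forever.

\begin{lemma}\label{lem:assemble}
For this route, the long-run average of $\frac1n\sum_v\E[A_v(t)]$ is $O(MG^*)$.
\end{lemma}

\begin{Proof}
Let $U_j$ be the sum of $u_{4^j}(W)$ over the level-$j$ loops $W$ of one period. The cell $y$ chosen in a segment has $M4^jg_j(y)$ at most the sum of $g_j$ over that segment. Summing over the segments and using \eqref{eq:g}, we obtain
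\begin{align}
 M16^jU_j+G_j(\Gamma_j)-G_j(\Gamma_{j+1})\leq g_j(\Gamma_{j+1}).
\end{align}
Since $G_{j+1}=G_j+g_j$, these inequalities telescope to
\begin{align}\label{eq:telescope}
 \sum_{j=0}^LM16^jU_j\leq G_{L+1}(\Gamma_{L+1})=P_0G^*.
\end{align}

Next, we bound the spacing of the level-$j$ loops, with all walks extended periodically. In $\Gamma_j$, consecutive level-$j$ loops start at most $4M4^j+2\beta4^j\leq5M4^j$ slots apart. At a later stage $i<j$, an interval of $\ell$ slots meets at most $\ell/(M4^i)+2$ segments. It therefore grows to at most $(1+\frac1{L+1})\ell+4\beta4^i$ slots. Let $s_1<s_2<\cdots$ be the starting times of the level-$j$ loops in the final route. We conclude that
\begin{align}
 s_{a+1}-s_a\leq e\,(5M4^j+2\beta4^j)\leq17M4^j.
\end{align}

The slots of the $a$th such loop $W$ lie in $[s_a,s_{a+1})$, although they need not be consecutive. For $t\in[s_{a+1}+4^j,s_{a+2}+4^j)$, use only the transmissions in these slots and the gossip in $(t-4^j,t]$. This gives
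\begin{align}
 \Prb[A_v(t)>35M4^j]\leq u^v_{4^j}(W).
\end{align}
The average of the left side over nodes and time is thus at most $17M4^jU_j/P_0$.

Finally, every interval of length $35M4^L$ contains a copy of $W_L(r)$ followed by $4^L$ units of gossip. Disjoint intervals are independent, so
\begin{align}
 \Prb[A_v(t)>35M4^Lk]\leq\big(u^v_{4^L}(W_L(r))\big)^k.
\end{align}
By Lemma~\ref{lem:price}, the sum over $k\geq1$ is at most $2u^v_{4^L}(W_L(r))$, whose average over $v$ is $2U_L$. Integrating these tail bounds shows that the average in the lemma is at most
\begin{align}
 35M+\sum_{j<L}105M4^j\cdot\frac{17M4^jU_j}{P_0}+70M4^LU_L.
\end{align}
This is $O(MG^*)$ by \eqref{eq:telescope}.
\end{Proof}

By \eqref{eq:XA} and Lemma~\ref{lem:assemble}, the route has $\bar X\leq O(\lambda_eMG^*)+\lambda_e/\lambda_s$. We have $M=O(\log^3m)$, and $\lambda_e/\lambda_s\leq X^*$ by Lemma~\ref{lem:time}. Lemma~\ref{lem:price} now completes the proof of Theorem~\ref{thm:route}.

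Although Theorem~\ref{thm:preplanned} loses only a constant factor, an efficiently computed route must lose more.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Unless every problem in NP has a randomized quasi-polynomial-time algorithm, the factor $O(\log^3m)$ in Theorem~\ref{thm:route} cannot be replaced by $O(\log^{1-\epsilon}m)$.
\end{theorem}

\begin{Proof}
The group Steiner tree problem asks for a shortest tree that meets each of $k$ given groups of vertices in a graph with $h$ vertices. Under the stated assumption, it has no efficient approximation within $\log^{2-\eta}$ of the input size, for any fixed $\eta>0$ \cite{hk}. We may guess a vertex $r$ of an optimal tree, and guess its length within a factor of two. After deleting longer edges, scaling and rounding up, the edge lengths are integers between $1$ and $h$, at the loss of a constant factor. Let $\tau\geq1$ be the optimum; the case of optimum zero is trivial.

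Subdivide the edges into unit edges to obtain the map. Add $k$ copies of the group $\{r\}$. For each of the $2k$ groups, create a clique of $h$ nodes with gossip rate $1$ on each link. Serve each node at rate $1$ from one cell of its group, so that every cell of the group serves some node of the clique. Let $\lambda_e=\lambda_s=1$. A drone that circles an optimal tree delivers a new transmission to any given node with constant probability in every $O(\tau)$ slots. Hence $X^*=O(\tau)$.

Suppose that we can find a periodic route with $\bar X\leq\rho(X^*+1)$. The time since the drone last visited the group of $v$ is at most $A_v(t)$. By \eqref{eq:XA} and Markov's inequality, some window of $O(\rho\tau)$ slots meets three quarters of the $2k$ groups. This window contains $r$ and meets at least half of the original groups. We find it by scanning the period, delete the groups it meets, and repeat. After $O(\log k)$ rounds, the union of the windows contains a feasible tree of length $O(\rho\tau\log k)$. Since $m$ is polynomial in the input size, $\rho=O(\log^{1-\epsilon}m)$ contradicts \cite{hk}.
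\end{Proof}

\section{Remarks}

\begin{remark}
Suppose that $\lambda_e/\lambda_s$ is a positive constant, as in \cite{source}. By Lemma~\ref{lem:time}, the additive constants in Theorems~\ref{thm:preplanned} and~\ref{thm:route} can then be absorbed into the factors. In particular, every scaling of the average version age achievable by a controlled drone in the cellular model is also achievable by mobility that is independent of the network. This mobility need not be a Markov chain on the cells.
\end{remark}

\begin{remark}
Theorem~\ref{thm:two} also holds when one Poisson point activates several links at once, as in push-pull or broadcast gossip. Such an event maps a set $S$ of holders to a set $\gamma(S)\supseteq S$, and $\gamma$ preserves unions. Hence, Lemma~\ref{lem:potential} holds with the corresponding generator. The inclusions $\gamma(I)\cup J\subseteq\gamma(I\cup J)$ and $I\cup\gamma(J)\subseteq\gamma(I\cup J)$ replace \eqref{eq:double}.
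\end{remark}

\begin{remark}
Theorem~\ref{thm:two} can fail if the gossip has memory. Let $k$ relays take turns pushing to $v$ at integer times, in a uniformly random order that repeats with period $k$. Let $\lambda_e=1$, and let the drone send the current version to one relay at each half-integer time. A drone that observes the gossip learns the order and achieves $\bar X_v=O(1)$. For a blind drone, a union bound gives $\Prb[A_v(t)\leq a]\leq(a+1)^2/k$ for $a<t$. The proof of \eqref{eq:AX} still applies, and gives $\bar X_v=\Omega(\sqrt k)$.
\end{remark}

\begin{remark}
The example in Theorem~\ref{thm:tight} uses a source at a fixed location and an energy budget. We have not determined the exact value of feedback within the cellular model, where it may be below two. The best constant in Theorem~\ref{thm:preplanned} and the gap between Theorems~\ref{thm:route} and~\ref{thm:hard} also remain open.
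\end{remark}

\end{document}
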